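# THE DISTRIBUTION OF AN ORTHOGONAL SERIES DENSITY ESTIMATE BEYOND THE NORMAL RANGE

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the orthogonal series estimate $f_n$, of order $q\le n^{1-\varepsilon}$, of a density $f$ on $[0,1]$. Suppose that $f$ is bounded away from zero and infinity, that the system satisfies Bernstein's inequality for three derivatives, and that its Lebesgue constants with respect to $f$ are $n^{o(1)}$. We show that $r$ terms of the logarithm of the Edgeworth series, exponentiated on an explicit convex set, give the law of $f_n$ in total variation to within $n^{o(1)}(q^{r+2}/n^{r+1})^{1/2}$. The renormalized saddlepoint approximation is accurate to within $n^{o(1)}q^2/n^{3/2}$.

For the cosine system, a positive Hölder continuous $f$ and $n^\varepsilon\le q\le n^{1-\varepsilon}$, we find the exact asymptotic error of every truncation. In that case the law of the coefficients of $f_n$ can be approximated by laws with polynomial log-density of degree $m\ge2$ if and only if $q=o(n^{1-1/m})$.

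*AMS subject classification:* Primary 62E20, Secondary 62G07, 60F05.

*Key words and phrases:* Orthogonal series density estimate, total variation, Edgeworth expansion, saddlepoint approximation, increasing dimension, phase transition.

## 1. Introduction

Suppose that $X_1,\dots,X_n$ is a random sample from a density $f$ on $[0,1]$, and that $\phi_0=1,\phi_1,\phi_2,\dots$ are real and orthonormal in $L_2[0,1]$. For $q=q_n\ge1$ put

$$f_n(x)=\sum_{k=0}^q\hat a_k\phi_k(x),\qquad \hat a_k=\frac1n\sum_{i=1}^n\phi_k(X_i).\tag{1}$$

Ghorai [11] obtained the asymptotic normality of $\int(f_n-f)^2$ for $q=O(n^\delta)$, $\delta<1/3$, under conditions on moments and bias. Bickel and Rosenblatt [3], Lii [15] and Hall [12] have corresponding results for kernel and spline estimates. These theorems concern particular functionals of the estimate. Our aim is to find the law of $f_n$ itself in total variation, which covers all functionals at once.

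This is a problem about a sum of $n$ random vectors in dimension $q$. The approximations to the whole law that are known to us stop at $q\asymp\sqrt n$, a scale identified by Portnoy [17]. In our setting the bound of Fang and Koike [10] for convex sets is of order $(q^{5/2}/n)^{1/2}$, and the transportation bound of Eldan, Mikulincer and Zhai [9] is of order $q/\sqrt n$, both up to logarithms.

The closest work is that of Katsevich [13]. Under a decay condition on characteristic functions, he shows that the saddlepoint approximation, and the exponentiated first Edgeworth term in a central region, have relative error $O(q^2/n)$ when $q^2/n$ is small. He also points out that for Laplace integrals with a real exponent, expansions of the logarithm remain valid in much higher dimension. The inversion integral for the density of a sum is oscillatory, so those results do not apply to it.

Yet rough densities require more than $\sqrt n$ terms. The usual truncation $n^{1/(2\beta+1)}$ for smoothness $\beta$ exceeds $\sqrt n$ whenever $\beta<1/2$.

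Under assumptions (A1)–(A3) below, Theorem 2 gives the law of $f_n$ to within any power of $1/n$ for all $q\le n^{1-\varepsilon}$. It also justifies the renormalized saddlepoint approximation for $q\le n^{3/4-\varepsilon}$. Theorem 3, which applies to the cosine system with a positive Hölder continuous density and $q\ge n^\varepsilon$, shows that the expansion is sharp. The form of the law changes at each of the orders

$$q\asymp n^{1/2},\ n^{2/3},\ n^{3/4},\ n^{4/5},\ \dots$$

A comparable sequence of transitions was found for Wishart matrices, whose density is explicit, by Chételat and Wells [7]. We do not treat Hermite functions, which are the second example in [11], or the range $q=n^{1-o(1)}$.

The proof avoids Fourier inversion. We show that the Poissonized law and the truncated expansion nearly solve the same difference equation, and that this equation is stable. Improving a rough bound by iterating an equation is the idea of the loop equation method for random matrices [4]. Our rough bound comes from splitting a smooth component off $f$ and integrating by parts, as in Bally and Caramellino [1].

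## 2. Notations and assumptions

Let $V$ be the span of $\phi_0,\dots,\phi_q$. Let $\psi_0=1,\psi_1,\dots,\psi_q$ be obtained from these functions by orthonormalization in $L_2(f)$. Put

$$K(x,x')=\sum_{k=0}^q\psi_k(x)\psi_k(x'),\qquad \Pi[g](x)=\int K(x,x')g(x')f(x')\,dx',$$

$$L=\sup_x\int|K(x,x')|f(x')\,dx'.$$

The constants $A$ and $\varepsilon>0$ in the following assumptions do not depend on $n$. The norm $\|\cdot\|_2$ refers to Lebesgue measure.

**(A1)** $1/A\le f\le A$.

**(A2)** $V\subset C^3[0,1]$, and $\|g^{(j+1)}\|_2\le Aq\|g^{(j)}\|_2$ for $g\in V$ and $j=0,1,2$.

**(A3)** $L=n^{o(1)}$.

**(A4)** $q\le n^{1-\varepsilon}$.

Let $Y_i=(\psi_1(X_i),\dots,\psi_q(X_i))$ and $Z=n^{-1/2}\sum Y_i$. Since $f_n$ is a one-to-one affine function of $Z$, it suffices to study $Z$. We write $d$ for total variation distance, $\gamma$ for the standard normal law or density in any dimension, and $\Phi$ for the standard normal distribution function.

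Identify $\mathbb R^q$ with the hyperplane $z_0=0$ of $\mathbb R^{q+1}$, and define

$$h=(q/n)^{1/2},\qquad \rho=h\log n,\qquad \tau=h^{1/3},\qquad \eta=n^{-\varepsilon/3},$$

$$y_x=n^{-1/2}(\psi_0(x),\dots,\psi_q(x)),\qquad u(x)=u_z(x)=y_x\cdot z,\qquad \partial_x=y_x\cdot\nabla_z,$$

$$\mathcal C=\{z\in\mathbb R^q:\|u_z\|_\infty\le\rho\}.$$

Let $\Lambda(\zeta)=\log \mathrm E e^{\zeta\cdot Y_1}=\sum_j\kappa_j(\zeta)/j!$. The logarithm of the Edgeworth series defines polynomials $P_k$ on $\mathbb R^q$ through the formal identity

$$\sum_{k\ge1}t^kP_k=\log\Big[\gamma^{-1}\exp\Big(\sum_{j\ge3}\frac{t^{j-2}\kappa_j(-\nabla)}{j!}\Big)\gamma\Big].\tag{2}$$

Our approximations are the probability laws with densities

$$\nu_r(z)\propto\gamma(z)\exp\Big(\sum_{k=1}^rn^{-k/2}P_k(z)\Big)1_{\mathcal C}(z),\qquad r\ge0,\tag{3}$$

$$\nu^*(z)\propto e^{-n\Lambda^*(z/\sqrt n)}\,[\det\Lambda''(\vartheta)]^{-1/2}\,1_{\mathcal C}(z),\qquad \Lambda'(\vartheta)=z/\sqrt n.\tag{4}$$

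Here $\Lambda^*$ is the Legendre transform of $\Lambda$, so $\nu^*$ is the renormalized saddlepoint approximation.

All statements are for large $n$. Positive constants $c,C$ may depend on fixed indices but not on $n$. We write $a\prec b$ if $a\le n^{o(1)}b$, uniformly in the points $x,z$ involved. A quantity is *negligible* if it is $O(n^{-M})$ for every $M$.

From $\|g\|_\infty^2\le\|g\|_2^2+2\|g\|_2\|g'\|_2$, (A1), (A2) and orthonormality we have

$$|K|\le Cq,\qquad |y_x|\le Ch,\qquad |y'_x|\le Cq,\qquad n\int u_z^2f=|z|^2.\tag{5}$$

Similarly $\|g'\|_\infty\le Cq^{3/2}\|g\|_\infty$ on $V$. Hence, for $g\in V$, $\|g\|_\infty$ is at most twice the maximum of $|g|$ over a fixed grid of $O(q^{3/2})$ points.

**DEFINITION 1.** Take a connected graph with vertices $1,\dots,v$ and $e$ edges, with loops and multiple edges allowed. Attach $l_a\ge0$ *legs* to vertex $a$, and give each edge one of the kernels $K$ and $K-1$. The associated *diagram* is the polynomial

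$$F(z)=n^{v-e}\int\prod_{\text{edges }ab}K_{ab}(x_a,x_b)\prod_{a=1}^v u_z(x_a)^{l_a}f(x_a)\,dx_a .$$

Its degree is $l=\sum l_a$, its number of cycles is $b=e-v+1$, and its *order* is $k=2b+l-2$. The class $\mathcal D_k$ consists of the finite linear combinations of diagrams of order $k$, with graphs and coefficients not depending on $n$.

**DEFINITION 2.** Fix a smooth, compactly supported function $\sigma$ with $\sigma(t)=t$ for $|t|\le1$. The *clipped* version $\tilde F$ of $F\in\mathcal D_k$ is obtained by replacing every $u$ by $\rho\sigma(u/\rho)$. Thus $\tilde F=F$ on $\mathcal C$. Given a fixed finite family $F_i\in\mathcal D_{k_i}$, a *perturbed normal law* is a law on $\mathbb R^q$ with density proportional to $\gamma\exp(\sum c_i\tilde F_i)$, where $|c_i|h^{k_i}\le\eta$.

The last assumption is used only in Theorem 3. Norms of tensors are Euclidean unless marked otherwise.

**(A5)** $q\ge n^\varepsilon$. For each $k\ge1$, $\|\nabla^{k+2}P_k\|^2\ge c_kq^{k+1}$ for some $c_k>0$, and every $F\in\mathcal D_k$, as a function on $\mathbb R^q$, satisfies $\mathrm{Var}_\gamma F=O(qh^{2k})$.

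## 3. Results

Assumptions (A1)–(A4) are in force in the five lemmas below. Their proofs are in the Appendix.

**LEMMA 1.** *Let $F\in\mathcal D_k$ and $j\ge1$. For $z\in\mathbb C^{q+1}$ with $\|u_z\|_\infty\le2\rho$,*

$$|F|\prec qh^k,\qquad|\nabla F|\prec\sqrt q\,h^k,\qquad\|\nabla^2F\|_{\rm op}\prec h^k,\qquad|\partial_{x_1}\cdots\partial_{x_j}F|\prec h^{k+j}.$$

*The same bounds hold for $\tilde F$ on all of $\mathbb R^{q+1}$.*

**LEMMA 2.** *There are $H_k\in\mathcal D_k$, $k\ge1$, with the following properties. The difference $H_k-n^{-k/2}P_k$ is constant on $\mathbb R^q$. For each fixed $r$, the function $W=\gamma\exp(H_1+\dots+H_r)$ on $\mathbb R^{q+1}$ satisfies*

$$\Big|\Pi\Big[\frac{W(z-y_\cdot)}{W(z)}-1\Big](x)-u_z(x)\Big|\prec h^{r/2+1}\qquad\text{if }\|u_z\|_\infty\le\rho .$$

Let $N$ be a Poisson variable with mean $n$, independent of $X_1,X_2,\dots$. Let $\mu$ be the law of $\sum_{i\le N}y_{X_i}-(\sqrt n,0,\dots,0)$. Conditioning $\mu$ on $z_0=0$ gives the law of $Z$.

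For functions and measures, $T_v$ denotes translation by the vector $v$, so that $T_vg(z)=g(z-v)$. The total variation norm of a signed measure is $\|\cdot\|$. For a fixed integer $J\geq 1$ put

$$\Delta_x=T_{y_x}-1,\qquad \ell_x=\sum_{j=1}^J\frac{(-1)^{j-1}}j\Delta_x^j .$$

We apply $\Pi$ also to measure-valued functions of $x$. It increases $\sup_x\|\cdot\|$ by a factor of at most $L$.

**LEMMA 3.**

(i) *$\Pi[\Delta_\cdot\mu](x)=u(x)\mu$, and $\mu\{\|u\|_\infty>\rho/2\}$ is negligible.*

(ii) *$\|\Delta_{x_1}\cdots\Delta_{x_j}\mu\|\prec\tau^{2j}$ for every fixed $j$.*

(iii) *$\|(1-\Pi)[\ell_\cdot\mu](x)\|\prec q\tau^{2J}$.*

(iv) *Every $v\in\mathbb R^q$ with $|v|\le n^{-3}$ is a sum of $O(q)$ vectors of the form $y_x-y_{x'}$, whose lengths add up to $O(1/n)$.*

**LEMMA 4.** *Let $F\in\mathcal D_k$. The following hold uniformly over the perturbed normal laws $\nu$ formed from a given family.*

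(i) *The eigenvalues of $-\nabla^2\log\nu$ lie in $[1/2,2]$, and $\nu(\mathcal C^c)$ is negligible.*

(ii) *$\mathrm{Var}_\nu F\prec qh^{2k}$ and $|\mathrm{Var}_\nu F-\mathrm{Var}_\gamma F|\prec\eta qh^{2k}$. The difference $\mathrm{Var}_\nu\tilde F-\mathrm{Var}_\nu F$ is negligible.*

(iii) *$\mathrm E_\nu|\nabla R|^2\le2D\,\mathrm{Var}_\nu R$ for every polynomial $R$ of degree at most $D$.*

**LEMMA 5.** *Let $H_k^*\in\mathcal D_k$ be the sum of the homogeneous parts of $H_k$ of degrees $k+2$ and $k$.*

(i) *The law $\nu^*$ is well defined. For each fixed $r$, uniformly on $\mathcal C$,*

$$\log\nu^*=\log\gamma+\sum_{k=1}^rH_k^*+\text{constant}+O(nh^{r/2}).$$

(ii) *Let $z\in\mathbb R^q$ and $g=\sum z_j\psi_j$, and suppose that $g^2,\dots,g^{k+1}\in V$. Then the part of $P_k$ of degree $k+2$ has at $z$ the value*

$$\frac{(-1)^{k+1}}{(k+1)(k+2)}\int g^{k+2}f .$$

We also need two known facts about log-concave laws.

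**THEOREM 1** (Caffarelli [5]; Carbery and Wright [6]). *Let $\nu$ be a law on $\mathbb R^q$ with a smooth positive density, such that the eigenvalues of $-\nabla^2\log\nu$ are at least $1/2$.*

(i) *$\nu$ is the image of $\gamma$ under a $\sqrt2$-Lipschitz map. Hence, by the Gaussian Poincaré inequalities,*

$$\mathrm{Var}_\nu g\le2\mathrm E_\nu|\nabla g|^2,\qquad \mathrm E_\nu|g-\mathrm E_\nu g|\le2\mathrm E_\nu|\nabla g|.$$

(ii) *There is an absolute constant $C$ such that, for every nonzero polynomial $R$ of degree at most $D$ and every $\alpha>0$,*

$$\nu\{|R|\le\alpha\}\le CD\,(\alpha/\|R\|_{L_2(\nu)})^{1/D}.$$

The following is our main result.

**THEOREM 2.** *Assume* (A1)–(A4). *For every fixed $r\ge0$,*

$$d(Z,\nu_r)\le n^{o(1)}\Big(\frac{q^{r+2}}{n^{r+1}}\Big)^{1/2}.$$

*Moreover $d(Z,\nu^*)\le n^{o(1)}q^2/n^{3/2}$.*

**PROOF.** Let $\tilde\nu_r$ be the perturbed normal law proportional to $\gamma\exp(\tilde H_1+\dots+\tilde H_r)$. Conditioning it on $\mathcal C$ gives $\nu_r$, so $d(\nu_r,\tilde\nu_r)$ is negligible. In the first three steps we fix $J\ge2$ and $r\ge2J$, and prove that

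$$d(Z,\tilde\nu_r)\prec n^8\tau^J.\tag{6}$$

Since $\tau\le n^{-\varepsilon/6}$, this gives any prescribed power of $1/n$ when $J$ is large.

*Step 1. The common equation.* Let $\mu^\circ$ be the restriction of $\mu$ to $\{\|u\|_\infty\le\rho/2\}$. A shift by $y_x$ changes $u$ by $O(h^2)$. Therefore all measures and line segments used in Steps 1–3 lie in $\{\|u\|_\infty\le\rho\}$. On that set, (5) and Lemma 1 give

$$|\partial_{x_1}\cdots\partial_{x_j}\log W|\prec h^j\quad(j\ge1),\qquad|\nabla\log W|\prec\sqrt q.\tag{7}$$

Define

$$\mathcal A_xg=(1-\Pi)[\ell_\cdot g](x)+\Pi[\Delta_\cdot g](x)-u(x)g .$$

By Lemma 3(i) and (iii), $\|\mathcal A_x\mu^\circ\|\prec q\tau^{2J}$. The passage from $\mu$ to $\mu^\circ$ costs a negligible amount, because $\mathrm E_\mu u(x)^2\le Ch^2$.

The expression $\ell_xW(z)$ is Newton's forward difference formula for the derivative of $s\mapsto W(z-sy_x)$ at zero. That formula is exact for polynomials of degree $J$. So (7) gives $|\ell_xW+\partial_xW|\prec h^{J+1}W$.

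As a function of $x$, $\partial_xW$ belongs to $V$ and is annihilated by $1-\Pi$. Together with Lemma 2 this shows that $|\mathcal A_xW|\prec h^{J+1}W$. Writing $\omega=\mu^\circ/W$, we obtain

$$\|\mathcal A_x(W\omega)-(\mathcal A_xW)\omega\|\prec q\tau^{2J}.\tag{8}$$

*Step 2. Stability.* Repeated use of the product rule

$$\Delta_x(g\omega)=(\Delta_xg)\omega+(T_{y_x}g)\Delta_x\omega\tag{9}$$

gives

$$\Delta_x(W\omega)-(\Delta_xW)\omega=W(1+a_0)\Delta_x\omega,$$

$$\ell_x(W\omega)-(\ell_xW)\omega=W(1+a_1)\Delta_x\omega+W\sum_{i=2}^Ja_i\Delta_x^i\omega .$$

Each $a_i=a_i(x,z)$ is a fixed linear combination of the ratios $W(z-sy_x)/W(z)$, $s=0,\dots,J$. For $i=0,1$ the coefficients of the combination add up to zero. By (7), a $p$-fold difference of $a_i$ in the directions $y_{x_1},\dots,y_{x_p}$ is therefore $\prec h^{p+1}$ for $i=0,1$, and $\prec h^p$ for $i\ge2$. This includes $p=0$.

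Substituting in (8), we get

$$\Delta_x\omega=-\Pi[a_0\Delta_\cdot\omega](x)-(1-\Pi)\Big[\sum_{i=1}^Ja_i\Delta_\cdot^i\omega\Big](x)+\frac{\mathcal E_x}W,\qquad\|\mathcal E_x\|\prec q\tau^{2J}.\tag{10}$$

Put

$$M_j=\sup_{x_1,\dots,x_j}\|W\Delta_{x_1}\cdots\Delta_{x_j}\omega\|.$$

Applying (9) to the product of $1/W$ and $\mu^\circ$, and using (7) and Lemma 3(ii), we have the rough bound $M_j\prec\tau^{2j}$ for every fixed $j$.

Now apply $j-1$ further differences to (10) and multiply by $W$. Since $L\prec1$, we obtain for $1\le j\le J$

$$M_j\prec q\tau^{2J}+\sum_{p=0}^{j-1}h^p\Big(hM_{j-p}+\sum_{i=2}^JM_{j-1-p+i}\Big).\tag{11}$$

Let $M_*=\max_{1\le j\le2J}M_j/\tau^j$, which is finite. Since $h\le\tau$, (11) gives $M_j/\tau^j\prec q\tau^J+\tau M_*$ for $j\le J$. For $J<j\le2J$ the rough bound gives $M_j/\tau^j\prec\tau^J$. Hence $M_*\prec q\tau^J+\tau M_*$. The last term can be absorbed, because $\tau\le n^{-\varepsilon/6}$. We conclude that

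$$M_1\prec q\tau^J.\tag{12}$$

*Step 3. Return to a fixed sample size.* Let $v\in\mathbb R^q$ with $|v|\le n^{-3}$. Decompose $v$ as in Lemma 3(iv), and expand $T_v-1$ as a telescoping sum, using

$$T_{y_x-y_{x'}}-1=T_{-y_{x'}}(\Delta_x-\Delta_{x'}).$$

By (7), $W$ changes by a bounded factor under a shift by $y_{x'}$, and also under a shift of length $O(1/n)$. Therefore $\|W(T_v-1)\omega\|\le CqM_1$.

The translation $T_v$ preserves the hyperplane $z_0=0$, whose $\mu$-probability is at least $c/\sqrt n$. On $\mathcal C$ the function $W$ is proportional to $\tilde\nu_r$. Let $\omega_0$ be the law of $Z$, restricted to $\frac12\mathcal C$ and divided by the density $\tilde\nu_r$. It follows from (12) that

$$\|\tilde\nu_r(T_v-1)\omega_0\|\prec n^3\tau^J,\qquad|v|\le n^{-3}.$$

Take a smooth product probability density $\kappa$ supported in $[-n^{-4},n^{-4}]^q$ with $\int|\nabla\kappa|\le Cn^5$, and let $g=\kappa*\omega_0$. Since $\int\nabla\kappa=0$,

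$$g-\omega_0=\int(T_v-1)\omega_0\,\kappa(v)\,dv,\qquad\nabla g=\int(T_v-1)\omega_0\,\nabla\kappa(v)\,dv .$$

Thus $\|\tilde\nu_r(g-\omega_0)\|\prec n^3\tau^J$ and $\int|\nabla g|\,d\tilde\nu_r\prec n^8\tau^J$.

The measure $\tilde\nu_r\omega_0$ differs negligibly from the law of $Z$, so $|\int g\,d\tilde\nu_r-1|\prec n^3\tau^J$. Theorem 1(i) now gives $\int|g-1|\,d\tilde\nu_r\prec n^8\tau^J$. This proves (6).

*Step 4. Discarding terms.* Let $r\ge0$ be arbitrary. By (6), we can choose $r'>\max(r,3)$ so that $d(Z,\tilde\nu_{r'})$ is smaller than both bounds claimed.

For any exponential family $\lambda_t\propto e^{tR}\lambda_0$ with bounded $R$, differentiation of $\lambda_t(B)$ gives

$$d(\lambda_0,\lambda_1)\le\sup_{0\le t\le1}(\mathrm{Var}_{\lambda_t}R)^{1/2}.\tag{13}$$

Take $\lambda_0=\tilde\nu_r$ and $R=\sum_{r<k\le r'}\tilde H_k$. All the $\lambda_t$ are perturbed normal laws. Lemma 4(ii) gives $d(\tilde\nu_r,\tilde\nu_{r'})\prec\sqrt q\,h^{r+1}$, which is the first assertion.

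For the second, take $\lambda_0\propto\gamma\exp(\sum_{k\le r'}\tilde H_k^*)$ and $R=\sum_{k\le r'}(\tilde H_k-\tilde H_k^*)$. By Lemmas 4(i) and 5(i), $d(\nu^*,\lambda_0)=O(nh^{r'/2})$, and we may increase $r'$.

The degree of a diagram of order $k$ is one of $k+2,k,k-2,\dots$. So the terms of $R$ with $k=1,2$ are constant. Now (13) gives the bound $n^{o(1)}\sqrt q\,h^3=n^{o(1)}q^2/n^{3/2}$. ∎

Let $\mathcal P_m$ be the class of all laws on $\mathbb R^q$ with a density $e^Q1_S$, where $Q$ is any polynomial of degree at most $m$ and $S$ is any Borel set. Put $s_k^2=n^{-k}\mathrm{Var}_\gamma P_k$.

**THEOREM 3.** *Assume* (A1)–(A5). *Then $s_k^2\asymp q^{k+1}/n^k$ for each $k\ge1$, and the following hold.*

(i) *For every fixed $r\ge0$,*

$$d(Z,\nu_r)=(1+o(1))\,[2\Phi(s_{r+1}/2)-1].$$

(ii) *For every fixed $m\ge2$,*

$$\inf_{\lambda\in\mathcal P_m}d(Z,\lambda)\asymp\min\Big\{1,\Big(\frac{q^m}{n^{m-1}}\Big)^{1/2}\Big\}.$$

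*The infimum tends to $0$ if and only if $q=o(n^{1-1/m})$. It tends to $1$ if $q/n^{1-1/m}\to\infty$.*

(iii) *$d(Z,\nu^*)=O(q^2/n^{3/2})$.*

**PROOF.** The polynomial $P_k$ has degree at most $k+2$. Its Hermite component of that degree has variance $\|\nabla^{k+2}P_k\|^2/(k+2)!$. So (A5) and Lemma 2 give the order of $s_k$.

(i) Write $s=s_{r+1}$. Choose $r'>r$ so large that $d(Z,\tilde\nu_{r'})=o(\min(1,s))$. Let $R$ be $\sum_{r<k\le r'}\tilde H_k$, centered under $\tilde\nu_r$, and put $\Gamma(t)=\log\mathrm E_{\tilde\nu_r}e^{tR}$.

Fix $t_0>0$ and let $|t|\le t_0\max(1,1/s)$. Then $|t|h^{r+1}\le C\max(h,q^{-1/2})\le\eta$. So the law proportional to $e^{tR}\tilde\nu_r$ is a perturbed normal law, and Lemma 4(ii) gives

$$\Gamma''(t)=(1+o(1))s^2\tag{14}$$

uniformly in such $t$. Hence the moment generating function of $R/s$ under $\tilde\nu_r$ converges to that of a standard normal variable $\xi$. Also $\Gamma(1)=(1+o(1))s^2/2$.

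Now

$$d(\tilde\nu_r,\tilde\nu_{r'})=\mathrm E_{\tilde\nu_r}(1-e^{R-\Gamma(1)})_+ .$$

By passing to subsequences we may assume that $s\to s_\infty\in[0,\infty]$. There are three cases.

- If $0<s_\infty<\infty$, the limit is $\mathrm E(1-e^{s_\infty\xi-s_\infty^2/2})_+=2\Phi(s_\infty/2)-1$.
- If $s_\infty=\infty$, the exponent tends to $-\infty$ in probability, and the limit is $1$.
- If $s_\infty=0$, the integrand divided by $s$ is bounded in $L_2$ and converges in law to $(-\xi)_+$. The distance is then $(1+o(1))s/\sqrt{2\pi}$.

This proves (i).

(ii) Take $r=m-2$, with $s$ and $r'$ as above. Since $\nu_r\in\mathcal P_m$, the upper bound follows from (i).

Let $\lambda=e^Q1_S\in\mathcal P_m$. Let $R$ now be the polynomial that equals $\log\nu_{r'}-Q$ on $\mathcal C$. Its degree is at most $D=r'+2$, and

$$\nabla^{m+1}R=\nabla^{m+1}H_{r+1}+\sum_{k=r+2}^{r'}\nabla^{m+1}H_k .$$

By (A5), the first term is a constant tensor of norm at least $cs$.

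Applying Lemma 4(iii) repeatedly to partial derivatives gives $\mathrm E\|\nabla^{m+1}G\|^2\le C\,\mathrm{Var}\,G$ under $\tilde\nu_{r'}$, for every polynomial $G$ of degree at most $D$. With $G=H_k$ and Lemma 4(ii), this shows that the sum above has $L_2$ norm $o(s)$. With $G=R$ it then shows that $\|R\|_{L_2(\tilde\nu_{r'})}\ge cs$. By Theorem 1(ii),

$$\nu_{r'}\{|R|\le\alpha\}\le C(\alpha/s)^{1/D}\tag{15}$$

uniformly in $\lambda$.

On $\mathcal C\cap S$ the ratio $\lambda/\nu_{r'}$ equals $e^{-R}$, and on $\mathcal C\setminus S$ it is zero. Consequently

$$d(\nu_{r'},\lambda)\ge\tfrac12(1-e^{-\alpha})\,\nu_{r'}\{|R|>\alpha\},$$

$$1-d(\nu_{r'},\lambda)\le\nu_{r'}\{|R|\le\alpha\}+2e^{-\alpha}.$$

In the first inequality take $\alpha$ to be a small multiple of $s$. By (15) we get the lower bound $c\min(1,s)$. If $s\to\infty$, take $\alpha=\sqrt s$ in the second inequality.

(iii) Repeat the end of Step 4 in the proof of Theorem 2. By (A5) and Lemma 4(ii), the term with $k=3$ has variance $O(qh^6)$. The terms with $k\ge4$ have variance $o(qh^6)$. ∎

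*Remark.* Taking the logarithm in (2) is essential. Assume (A1)–(A5) and $q\ge n^{1/2+\delta}$ for some $\delta>0$, and take $r=0$ in the proof of (i). By (14), the set $\{R>s^2/2\}$ has $\gamma$-measure at most $e^{-cs^2}$, while it contains $Z$ with probability tending to one. A fixed partial sum of the ordinary Edgeworth series is $\gamma$ times a polynomial with $L_2(\gamma)$ norm $n^{O(1)}$. It therefore gives this set mass $o(1)$.

We now verify the assumptions for two systems.

*Example 1.* Let $\phi_k(x)=\sqrt2\cos k\pi x$ for $k\ge1$. Let $f$ be positive and Hölder continuous on $[0,1]$, with any positive exponent, and let $n^\varepsilon\le q\le n^{1-\varepsilon}$. Then (A1)–(A5) hold. Only (A3) and (A5) need proof.

Extend $f$ to an even function of period 2. By Szegő [18, Theorems 12.1.3 and 12.1.4], the orthonormal polynomials on the unit circle for this weight are uniformly bounded on the circle, and the $\psi_k$ are uniformly bounded on $[0,1]$.

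By the Christoffel–Darboux formula, the weighted projection onto trigonometric polynomials of degree $q$ has a kernel of the form

$$\frac{\alpha_1(x)\overline{\alpha_1(x')}-\alpha_2(x)\overline{\alpha_2(x')}}{1-e^{i\pi(x-x')}},$$

with $\alpha_1,\alpha_2$ bounded uniformly in $q$. This kernel is also $O(q)$, and $\Pi$ is the restriction of the projection to even functions. Hence $L=O(\log q)$, which gives (A3). By M. Riesz's theorem on conjugate functions, $\Pi$ is moreover bounded on each $L_p$, $1<p<\infty$, uniformly in $q$.

*The upper bound in* (A5). Let $F\in\mathcal D_k$. The proof of Lemma 4 shows that $\mathrm{Var}_\gamma F$ is a fixed combination of diagrams of order $2k$ without legs. Such a diagram has $k+1$ cycles.

Choose a spanning tree, and expand the kernel on each of the other $k+1$ edges as a sum of products $\psi_j(x)\psi_j(x')$. This gives $O(q^{k+1})$ integrals over the tree, with uniformly bounded functions at the vertices. Integrate out the leaves one at a time. By Hölder's inequality and the $L_p$ bounds for $\Pi$, each integral is $O(1)$. The diagram is therefore $O(n^{-k}q^{k+1})=O(qh^{2k})$.

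*The lower bound in* (A5). Let $q'=\lfloor q/(k+1)\rfloor$, and for $1\le j\le q'$ put

$$B(t)=\Big(\frac{\sin(\pi q't/2)}{q'\sin(\pi t/2)}\Big)^2,\qquad B_j(x)=B(x-j/q')+B(x+j/q').$$

The $B_j$ are nonnegative cosine polynomials of degree less than $q'$. They satisfy

$$\sum_jB_j\le C,\qquad \int B_jf\le C/q,\qquad \int B_j^{k+2}f\ge c/q.$$

Let $g_j=\sqrt q\,(B_j-\int B_jf)$, and let $w_j\in\mathbb R^q$ be its coefficient vector in the basis $\psi$. Then $\int g_j^{k+2}f\ge cq^{k/2}$. Lemma 5(ii) applies to $g_j$ and gives

$$|\langle\nabla^{k+2}P_k,w_j^{\otimes(k+2)}\rangle|\ge cq^{k/2}.$$

By the Cauchy–Schwarz inequality, $\int(\sum t_jg_j)^2f\le q\int(\sum t_jB_j)^2f\le C\sum t_j^2$. So the Gram matrix of the $w_j$ has bounded operator norm. The same is true of its entrywise $(k+2)$th power, which is the Gram matrix of the tensors $w_j^{\otimes(k+2)}$. Squaring the last display and summing over $j$, we get $\|\nabla^{k+2}P_k\|^2\ge cq^{k+1}$.

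*Example 2.* Let $V$ be the space of splines of a fixed degree, at least 4, with simple knots whose spacings lie between $c/q$ and $C/q$. Let $f$ be any measurable density satisfying (A1). Markov's inequality on each knot interval gives (A2).

The Gram matrix in $L_2(f)$ of the normalized B-splines is banded and has bounded condition number. The entries of its inverse therefore decay geometrically away from the diagonal (Demko [8]). Thus $|K(x,x')|\le Cqe^{-cq|x-x'|}$ and $L=O(1)$. So Theorem 2 applies for $q\le n^{1-\varepsilon}$, with no smoothness condition on $f$.

## Appendix

**PROOF OF LEMMA 1.** It suffices to treat one diagram. Choose a spanning tree, and bound the kernels on the other $b$ edges by $Cq$. Note that $n^{v-e}q^b=nh^{2b}$. Every one-dimensional marginal of the measure

$$d\mathfrak m=\prod_{\text{tree}}|K_{aa'}(x_a,x_{a'})|\prod_af(x_a)\,dx_a$$

has density at most $(L+1)^{v-1}f$.

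Differentiation in a direction $w$ replaces one leg $u_z$ by $u_w$. So the derivative in directions $w_1,\dots,w_j$, where $j\ge0$, is

$$\prec nh^{k+2-j}\max_{a_1,\dots,a_j}\int\prod_{i=1}^j|u_{w_i}(x_{a_i})|\,d\mathfrak m .\tag{a1}$$

For $j\le2$, use $\int|u_w|^2f=|w|^2/n$ and the Cauchy–Schwarz inequality. This gives the first three bounds.

If $w=y_x$, then $u_w=K(x,\cdot)/n$ has $L_1(f)$ norm at most $L/n$ and supremum at most $Ch^2$. The integral in (a1) is then $\prec h^{2j-2}/n$, which gives the last bound.

Finally, the $j$th derivative of $[\rho\sigma(t/\rho)]^l$ is $O(\rho^{l-j})$ on $\mathbb R$. So (a1) holds for $\tilde F$ everywhere. ∎

**PROOF OF LEMMA 2.** For $\zeta\in\mathbb C^{q+1}$ put

$$\Psi_t(\zeta)=\sum_{j\ge3}\frac{t^{j-2}}{j!}\,n\int(y_x\cdot\zeta)^jf(x)\,dx .$$

Let $\xi$ be standard normal in $\mathbb R^{q+1}$. Define $H_k$ by the identity of formal power series

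$$W_t(z)=e^{\Psi_t(-\nabla)}\gamma(z)=\gamma(z)\,\mathrm Ee^{\Psi_t(z+i\xi)}=\gamma(z)\exp\Big(\sum_{k\ge1}t^kH_k(z)\Big).$$

Then $H_k$ is a fixed combination of joint cumulants of the variables $n\int(u_z+iu_\xi)^{j_a}f$, where $\sum_a(j_a-2)=k$. By Wick's formula, such a cumulant is a sum over the pairings of the Gaussian factors that connect all the variables [16]. Each pair contributes $-K/n$. Since $\sum(j_a-2)=2e+l-2v$ is the order of the resulting diagram, $H_k\in\mathcal D_k$.

*Comparison with* (2). Write $\zeta=(\zeta_0,\zeta')$ and $s=t/\sqrt n$. Put $a=\Lambda(s\zeta')/s$ and $G(x)=s^{-2}(e^{sx}-1-sx)-x^2/2$. Then

$$\Psi_t(\zeta)=G(\zeta_0+a)+\zeta_0a+\frac{a^2}2+\Big[s^{-2}\Lambda(s\zeta')-\frac{\zeta'\cdot\zeta'}2\Big].$$

On $z_0=0$ we have $\zeta_0=i\xi_0$. For every polynomial $g$,

$$\mathrm E[g(i\xi_0+a)e^{i\xi_0a+a^2/2}]=\mathrm Eg(i\xi_0).$$

After integration over $\xi_0$, the first three terms of $\Psi_t$ therefore contribute a factor that does not depend on $\zeta'$. The term in brackets generates (2). So $H_k-n^{-k/2}P_k$ is constant on $\mathbb R^q$.

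*The equation.* We use $z\gamma=-\nabla\gamma$, the commutation rule $g(\nabla)z=zg(\nabla)+(\nabla g)(\nabla)$, and $n\int y_xy_x^Tf=\mathrm{Id}$. They give

$$zW_t=n\int y_x\sum_{j\ge1}\frac{t^{j-1}(-\partial_x)^j}{j!}W_t\,f(x)\,dx .$$

Taking the scalar product with $ty_x$, we get the formal identity

$$tu_z=\Pi\big[W_t(z-ty_\cdot)/W_t(z)-1\big].$$

It follows that the entire function of $t$

$$\Pi\Big[\exp\Big(tu_z-\frac{t^2|y_\cdot|^2}2+\sum_{k=1}^rt^k\{H_k(z-ty_\cdot)-H_k(z)\}\Big)-1\Big](x)-tu_z(x)$$

has a zero of order at least $r+2$ at $t=0$. For complex $|t|\le h^{-1/2}$ the exponent is $o(1)$ by Lemma 1, so the function is bounded by $CL$. By Schwarz's lemma its modulus at $t=1$ is at most $CLh^{r/2+1}$. ∎

**PROOF OF LEMMA 3.** The Mecke formula for a Poisson process [14, Theorem 4.1] gives $z\mu=n\int y_x\Delta_x\mu\,f(x)\,dx$. Its scalar product with $y_x$ is the identity in (i).

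Under $\mu$, the variable $u(x)$ is a centered compound Poisson variable whose variance and jumps are $O(h^2)$. Bernstein's exponential inequality gives $\mu\{|u(x)|>\rho/4\}\le2e^{-c\log^2n}$. A union bound over the grid described after (5) completes (i).

*A vector field.* Divide $[0,1]$ into $p=\lceil4Aq\rceil$ equal intervals $I_i$, and let $x_i\in I_i$. For $g\in C^1$,

$$\Big|p^{-1}\sum_ig(x_i)^2-\|g\|_2^2\Big|\le2\|g\|_2\|g'\|_2/p.\tag{a2}$$

Let $\chi=(\chi_1,\dots,\chi_q)^T$ be an orthonormal basis of $\{g':g\in V\}$ in $L_2[0,1]$. By (A2), $|\chi|^2\le Cq$ and $|\chi'|^2\le Cq^3$. By (a2), the matrix $G=p^{-1}\sum\chi(x_i)\chi(x_i)^T$ satisfies $G\ge\frac12\mathrm{Id}$.

We have $y'_x=B\chi(x)$ for a $q\times q$ matrix $B$. For $w\in\mathbb R^q$ the function $u_w$ has a zero, so

$$|B^Tw|=\|u_w'\|_2\ge\|u_w\|_\infty\ge|w|/\sqrt n.$$

Thus $\|B^{-1}\|_{\rm op}\le\sqrt n$.

Given $w\in\mathbb R^q$, put $Q=\chi^TG^{-1}w$. Define a vector field on $\prod I_i$ by $a_i=Q(x_i)/p$, and let $S=\sum_iy_{x_i}$. Then

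$$\|Q\|_2\le2|w|,\qquad\sum_ia_i\frac{\partial S}{\partial x_i}=Bw.\tag{a3}$$

*Proof of* (iv). Take $w=B^{-1}v$. Then $|a_i|\le C/(pn^2)$. The flow of the field, started at the midpoints of the intervals, stays in $\prod I_i$ for unit time and changes $S$ by exactly $v$. By (5), the changes in the $y_{x_i}$ have total length $O(1/n)$.

*Integration by parts.* Now let the $x_i$ be independent. Give $x_i$ the density $b_i$ obtained by rescaling $c\exp(-1/(t(1-t)))$ from $(0,1)$ to $I_i$. Put

$$D=-\sum_i\Big(\frac{\partial a_i}{\partial x_i}+a_i(\log b_i)'(x_i)\Big).$$

There are no boundary terms, so (a3) gives $\mathrm E[Bw\cdot\nabla g(S)]=\mathrm E[g(S)D]$ for smooth $g$. Two more integrations by parts give

$$\mathrm ED^2=\mathrm E\sum_{i,j}\frac{\partial a_i}{\partial x_j}\frac{\partial a_j}{\partial x_i}-\mathrm E\sum_ia_i^2(\log b_i)''(x_i).\tag{a4}$$

Here

$$\frac{\partial a_i}{\partial x_j}=\frac{\delta_{ij}Q'(x_i)}p-\frac{\chi(x_i)^TG^{-1}e_j}{p^2},\qquad e_j=\chi'(x_j)Q(x_j)+\chi(x_j)Q'(x_j).$$

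By (a2) and (A2), $\sum Q(x_i)^2\le Cq|w|^2$ and $\sum Q'(x_i)^2\le Cq^3|w|^2$. Also

$$\sum_i(\chi(x_i)^TG^{-1}e_j)^2=p\,e_j^TG^{-1}e_j\le2p|e_j|^2.$$

Hence $\sum_{i,j}(\partial a_i/\partial x_j)^2\le Cq|w|^2$, and this bounds the first term of (a4).

For the second term we have $\sum a_i^2\le C|w|^2/q$. All moments of $p^{-2}(\log b_i)''(x_i)$ are finite and independent of $n$, so $\mathrm E\max_i|(\log b_i)''(x_i)|\prec q^2$. Therefore $\mathrm ED^2\prec q|w|^2$.

Taking $w=\chi(x)$, we find that the law $\beta$ of $S$ satisfies

$$\|y'_x\cdot\nabla\beta\|\prec q,\tag{a5}$$

where the derivative is in the sense of distributions.

*Proof of* (ii). Up to a translation, $\mu$ is the $(J+1)$-fold convolution of the law $\mu_1$ of $\sum y_X$, the sum being over a Poisson process of intensity $nf/(J+1)$. This intensity is at least $c(n/p)\sum b_i$.

Split off independent processes with intensities $c(n/p)b_i$. All of them are nonempty, except with the negligible probability $pe^{-cn/p}$. So $\mu_1$ differs negligibly from a measure $\mu_1^\flat$ that is the convolution of $\beta$ with a subprobability measure. The bound (a5) holds for $\mu_1^\flat$. Hence

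$$\|(T_{y_x}-T_{y_{x'}})\mu_1\|\prec\tau^2\qquad\text{if }|x-x'|\le\tau^2/q .$$

Let $I\subset[0,1]$ be an interval of length $\tau^2/q$ containing $x$, and let $N_I$ be the number of points of the process in $I$. Let $\bar T$ be the average of $T_{y_{x'}}$ over $x'\in I$ with weight $f$. By the Mecke formula,

$$\|(\bar T-1)\mu_1\|\le\mathrm E\Big|\frac{N_I}{\mathrm EN_I}-1\Big|\le C(n\tau^2/q)^{-1/2}=C\tau^2 .$$

Thus $\|\Delta_x\mu_1\|\prec\tau^2$. Placing each difference on a separate convolution factor proves (ii) for $j\le J$, and $J$ is arbitrary.

*Proof of* (iii). Let $\mu^\flat$ be $\mu$ with one factor $\mu_1$ replaced by $\mu_1^\flat$. In the sense of distributions,

$$\frac d{dx}\ell_x=-(y'_x\cdot\nabla)(1+\Delta_x)\sum_{j=0}^{J-1}(-\Delta_x)^j=-(y'_x\cdot\nabla)\big(1-(-\Delta_x)^J\big).$$

Therefore

$$\ell_x\mu^\flat=\ell_0\mu^\flat-(y_x-y_0)\cdot\nabla\mu^\flat+\int_0^x(y'_t\cdot\nabla)(-\Delta_t)^J\mu^\flat\,dt .$$

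As functions of $x$, the first two terms on the right belong to $V$, with measures as coefficients. So $1-\Pi$ annihilates them. In the integral, place the derivative on $\mu_1^\flat$ and the $J$ differences on the other factors. Its norm is then $\prec q\tau^{2J}$. Since $L\prec1$ and $\|\mu-\mu^\flat\|$ is negligible, (iii) follows. ∎

**PROOF OF LEMMA 4.** Write $\nu\propto\gamma e^H$ with $H=\sum c_i\tilde F_i$. Gradients are now taken in $\mathbb R^q$.

(i) By Lemma 1, $\|\nabla^2H\|_{\rm op}\prec\eta$. This gives the bounds on the eigenvalues.

The vector $\bar y_x=y_x-\int y_{x'}f(x')\,dx'$ lies in $\mathbb R^q$, and $u(x)=\bar y_x\cdot z$ there. Lemma 1 gives $|\bar y_x\cdot\nabla H|\le h$. By integration by parts,

$$\mathrm E_\nu[u(x)e^{tu(x)}]=\mathrm E_\nu[(t|\bar y_x|^2+\bar y_x\cdot\nabla H)e^{tu(x)}].$$

So $\log\mathrm E_\nu e^{tu(x)}\le Ch^2t^2+h|t|$. The union bound over the grid shows that $\nu(\mathcal C^c)$ is negligible.

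(ii) By (i) and Theorem 1(i), each moment of $|z|$ under $\nu$ is $n^{O(1)}$. Diagrams, clipped diagrams and their gradients are bounded by $n^C(1+|z|)^C$. In the expectations below we may therefore exchange clipped and unclipped versions, with negligible error. In particular, Lemma 1 and Theorem 1(i) give

$$\mathrm{Var}_\nu F\prec qh^{2k}\qquad(F\in\mathcal D_k).\tag{a6}$$

Let $\mathcal N=z\cdot\nabla-\mathrm{tr}\,\nabla^2$. The first part of $\mathcal N$ multiplies a diagram by its degree. The second part joins two legs into an edge with kernel $K-1$, which lowers the degree by two and preserves the order. By induction on the degree, there is $F^\sharp\in\mathcal D_k$ with

$$\mathcal NF^\sharp=F-\mathrm E_\gamma F,$$

and $\mathrm E_\gamma F$ is a member of $\mathcal D_k$ without legs.

If $F'\in\mathcal D_{k'}$, then $\nabla F^\sharp\cdot\nabla F'\in\mathcal D_{k+k'}$, because the scalar product joins two connected graphs by one edge. In particular $\mathrm{Var}_\gamma F=\mathrm E_\gamma[\nabla F^\sharp\cdot\nabla F]$ is a member of $\mathcal D_{2k}$ without legs. This fact was used in Example 1.

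For a polynomial $g$, integration by parts under $\nu$ gives

$$\mathrm E_\nu[(F-\mathrm E_\gamma F-\nabla F^\sharp\cdot\nabla H)g]=\mathrm E_\nu[\nabla F^\sharp\cdot\nabla g].$$

With $g=1$, Lemma 1 yields

$$|\mathrm E_\nu F-\mathrm E_\gamma F|\prec\eta qh^k.\tag{a7}$$

With $g=F-\mathrm E_\nu F$ we get

$$\mathrm{Var}_\nu F=\mathrm E_\nu[\nabla F^\sharp\cdot\nabla F]+\mathrm{Cov}_\nu(\nabla F^\sharp\cdot\nabla H,F).$$

By (a7) for order $2k$, the first term differs from $\mathrm{Var}_\gamma F$ by $\prec\eta qh^{2k}$. On $\mathcal C$ we have $\nabla F^\sharp\cdot\nabla H=\sum c_i\nabla F^\sharp\cdot\nabla F_i$. By (a6), the standard deviation of this function is $\prec\eta\sqrt q\,h^k$. So the covariance is also $\prec\eta qh^{2k}$ in absolute value.

(iii) We use induction on $D$, the case $D=0$ being trivial. Let $\mathcal L=\mathrm{tr}\,\nabla^2+\nabla\log\nu\cdot\nabla$. Bochner's identity, part (i), and the induction hypothesis applied to the partial derivatives of $R$ give

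$$\mathrm E_\nu(\mathcal LR)^2=\mathrm E_\nu\|\nabla^2R\|^2-\mathrm E_\nu[\nabla R^T(\nabla^2\log\nu)\nabla R]\le2D\,\mathrm E_\nu|\nabla R|^2 .$$

Since $\mathrm E_\nu|\nabla R|^2=-\mathrm{Cov}_\nu(R,\mathcal LR)$, the Cauchy–Schwarz inequality finishes the proof. ∎

**PROOF OF LEMMA 5.** We first recall an algebraic fact. The parts of $P_k$ of degrees $k+2$ and $k$ are the Taylor terms of these degrees of $-\Lambda^*$ and of $-\frac12\log\det(\Lambda''\circ(\Lambda')^{-1})$, respectively.

To see this, fix the dimension and let $Y_1$ be any standardized vector with a bounded, compactly supported density. As $n\to\infty$, the log-density of $Z$ at a fixed point $z$ has the Edgeworth expansion $\log\gamma+\sum n^{-k/2}P_k$. It also has the saddlepoint expansion

$$-n\Lambda^*(z/\sqrt n)-\tfrac12\log\det(2\pi\Lambda''(\vartheta))+\sum_{j\ge1}n^{-j}c_j(z/\sqrt n),$$

with $c_j$ smooth near zero [2]. Comparing coefficients proves the fact for such laws. It is a polynomial identity in the cumulants of orders $3,\dots,k+2$, and for these laws the cumulants fill a set with nonempty interior. So it holds in general.

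(i) Let $z\in\mathcal C$ and let $t$ be complex with $|t|\le h^{-1/2}$. By (A3), the map

$$\theta\mapsto tu_z-\Pi[e^\theta-1-\theta]$$

is a contraction of the ball $\|\theta\|_\infty\le2h^{1/2}\log n$ in the complexification of $V$. Its fixed point $\theta_t$ is analytic in $t$ and satisfies

$$\Pi[e^{\theta_t}-1]=tu_z.\tag{a8}$$

For real $t$, this says that $fe^{\theta_t}$ is the exponentially tilted probability density under which $Y_1$ has mean $tz/\sqrt n$. So $\nu^*$ is well defined, and at the corresponding saddlepoint

$$\Lambda^*(tz/\sqrt n)=\int\theta_te^{\theta_t}f,\qquad\det\Lambda''=\det\Big(\int\psi_i\psi_je^{\theta_t}f\Big)_{0\le i,j\le q}.$$

The last matrix is within $\|e^{\theta_t}-1\|_\infty\le1/2$ of the identity in operator norm. Thus $n\Lambda^*$ and $\log\det\Lambda''$ extend analytically to $|t|\le h^{-1/2}$ and are $O(n)$ there. Cauchy's estimate for their Taylor remainders at $t=1$ gives (i).

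(ii) By homogeneity we may assume that $z\in\mathcal C$. The Taylor polynomial of degree $k+1$ in $t$ of $\log(1+tu_z)$ belongs to $V$. It solves (a8) up to $O(t^{k+2})$. By the inverse function theorem, $\theta_t=\log(1+tu_z)+O(t^{k+2})$ as $t\to0$.

Since $\frac d{dt}\Lambda^*(tz/\sqrt n)=\int\theta_tu_zf$, the coefficient of $t^{k+2}$ in $\Lambda^*(tz/\sqrt n)$ is

$$\frac{(-1)^k}{(k+1)(k+2)}\int u_z^{k+2}f.$$

The algebraic fact above now gives (ii). ∎
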